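\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\g{{\bf g}}
\def\bv{{\bf v}}\def\bu{{\bf u}}\def\ba{{\bf a}}\def\be{{\bf e}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}\def\bS{\mathbb{S}}
\def\C{\mathcal{C}_r}\def\W{\mathcal{W}}
\def\sign{{\rm sign}}\def\supp{{\rm supp}}\def\Proj{{\rm Proj}_{\mathbb{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qed{\hfill$\blacksquare$\medskip}

\title{Sparse SVM with Hard-Margin Loss Selects Features\\ at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
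The sparse support vector machine with hard-margin loss (SSVM-HM) is hard to solve, and it is used in the expectation that it selects features better than its convex surrogates. We determine how well it does so for Gaussian data with randomly flipped labels. Suppose that $s$ of $n$ features are relevant and that the true unit normal has weight at least $\beta$ on each. We show that exact feature selection has a sharp threshold at $m_*=s\log(n/s)/\C(\beta\sqrt s)$ samples, where $\C$ is an explicit function determined by the flip rate $r$. With $(1+\varepsilon)m_*$ samples, every global minimizer of SSVM-HM has the correct support. With $(1-\varepsilon)m_*$ samples, every method fails. The threshold has order $\sqrt s\log(n/s)/\beta$, which improves polynomially on the known sufficient sizes $\log n/\beta^2$ and $s\log n/\beta$. The $\ell_1$-regularized hinge-loss SVM does need $\log n/\beta^2$ samples, and the $0/1$ loss without the margin term needs $s/\beta$. A linear-time thresholding method comes within a constant factor of $m_*$. The main new tool shows that a random subspace passes extremely close to any set of large Gaussian width, whether or not the set is convex.
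\end{abstract}

\section{Introduction}

We study the sparse support vector machine with hard-margin loss (SSVM-HM),
\begin{equation}\label{HM}
\min_{\w\in\R^n}\ f(\w):=\frac12\|\w\|^2+\lambda\sum_{i=1}^m h\big(1-y_i\ip{\x_i}{\w}\big)
\quad\mbox{s.t.}\quad \w\in\bS:=\{\w:\|\w\|_0\le s\},
\end{equation}
written here without an intercept. The samples are $(\x_i,y_i)\in\R^n\times\{\pm1\}$, and $h(t)$ equals $1$ for $t>0$ and $0$ otherwise. Zhang, Xiu and Qi \cite{ZXQ} developed a Newton-augmented Lagrangian method for this model. They keep both combinatorial terms because convex surrogates may lose accuracy and select worse features.

Their analysis concerns stationarity and convergence. It leaves open the question that motivates the model: \emph{does SSVM-HM find the relevant features, and could anything find them from fewer samples?} We answer it for isotropic Gaussian features and randomly flipped labels. SSVM-HM is optimal among all methods, including the leading constant.

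\subsection{Related work}

\noindent{\bf (A) Hard-margin models.}
Mixed-integer formulations that combine the $0/1$ loss with sparsity appear in \cite{UR}. Optimality conditions, duality and continuous algorithms are developed in \cite{WSZZX,ZXQ,ZXQ25,ZXQ26}. Sharp prediction bounds are known for the separable SVM \cite{BHMZ,HK} and for agnostic classification in general \cite{MQZ}. These results do not identify the relevant features.

\medskip\noindent{\bf (B) Feature selection from binary labels.}
Let $\beta$ be the smallest nonzero weight of the true unit normal. Our data model is also the standard model of one-bit compressed sensing, for which two kinds of guarantee are available. Correlation screening and convex losses detect weights of size $\sqrt{\log n/m}$, so their guarantees require $m\gtrsim\log n/\beta^2$; see \cite{GNR,NLC}, and \cite{ZWWL} for the hinge loss. Consistent reconstruction \cite{JLBB}, binary iterative hard thresholding \cite{MM} and localized learning \cite{ZSA} reach Euclidean error $s/m$ up to logarithms. Thresholding their output requires $m\gtrsim s/\beta$. For $\beta=1/s$, both routes need about $s^2$ samples, whereas we show that the answer is $s^{3/2}\log(n/s)$. Specially designed measurements remove the dependence on $\beta$ \cite{ABK}, but they are unavailable for observed data.

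\medskip\noindent{\bf (C) Information-theoretic limits.}
Limits of subset selection in regression were studied by Wainwright \cite{Wa}. The closest work is by Scarlett and Cevher \cite{SC}, who express thresholds for general observation models as ratios of support entropy to conditional mutual information. Their decoder uses the likelihood and the law of the nonzero weights, and their positive results for one-bit data concern bounded $s$ or partial recovery. Our lower bound applies their information-density method. The difficulty in the upper bound is that $s$ unknown real weights can absorb the effect of a missing feature. Counting supports then no longer suffices.

\subsection{Main contributions}

\noindent{\bf (i) A sharp threshold attained by SSVM-HM.}
Theorem~\ref{Thm-Main} gives the minimax sample size for exact feature selection, with its constant, for every flip rate $r<1/2$. SSVM-HM attains it without being told $r$ or $\beta$. To our knowledge, even the order of this sample size was not known.

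\medskip\noindent{\bf (ii) A geometric lemma without convexity.}
To compare supports that differ in a few features, we intersect sublevel sets of $f$ with random subspaces. For convex sets such intersections are governed by the Gaussian width \cite{Go,ALMT}. The sublevel sets of $f$ can have very many components. Lemma~\ref{Lem-Hit} shows that width still forces an intersection up to a superpolynomially small error.

\medskip\noindent{\bf (iii) Separation from simpler models, and computation.}
Dropping the margin term, or passing to the $\ell_1$ hinge-loss SVM, can cost a polynomial factor in the sample size. On the other hand, a constant factor more samples lets us find the support of the global minimizers of \eqref{HM} in time $O(mn)$.

\subsection{Organization}

Section~\ref{Sec-Pre} introduces the data model and three lemmas. Section~\ref{Sec-Main} states the threshold, and Section~\ref{Sec-Sep} compares SSVM-HM with simpler models. Section~\ref{Sec-Alg} gives the algorithm. All proofs are in the Appendix.

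\section{Preliminaries and Geometric Tools}\label{Sec-Pre}

\subsection{Notation and definitions}

For $T\subseteq[n]$, let $\R^T$ be the space of vectors supported in $T$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathsf H$ is the binary entropy. We write
\[
L:=\log(n/s),\qquad K(\w):=|\{i:y_i\ip{\x_i}{\w}\le0\}| .
\]
For $0<\beta\le s^{-1/2}$, let $\W(\beta)$ be the set of unit vectors with exactly $s$ nonzero entries, each of modulus at least $\beta$. The following assumption is in force throughout.

\begin{assumption}
The vector $\w^*$ has unit norm and support $S^*$ of size $s$. The $\x_i\sim N(0,I_n)$ are independent and $y_i=\zeta_i\,\sign\ip{\x_i}{\w^*}$, where the signs $\zeta_i$ are independent of each other and of the $\x_i$, with $\Pr(\zeta_i=-1)=r$. The numbers $r\in[0,1/2)$ and $a\ge2$ are fixed, while $n\to\infty$, $s\to\infty$ and $s\le n^{1-1/a}$.
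\end{assumption}

Thus $L\ge(\log n)/a$. Put $\gamma:=(1-2r)^2/4$. ``With high probability'' (w.h.p.) means with probability tending to one. A \emph{selector} is any rule, possibly randomized, that maps the data to a set of at most $s$ features.

The Gaussian width of a bounded set $E$ is $\omega(E):=\E\sup_{\bv\in E}\ip{\g}{\bv}$, where $\g$ is standard normal and $\omega(\emptyset):=-\infty$. We use Gaussian concentration \cite[Ch.~5]{BLM}: if $F$ is $1$-Lipschitz, then $\xi=F(\g)-\E F(\g)$ satisfies $\E e^{t\xi}\le e^{t^2/2}$ for all $t$. It follows that $\E\xi^2\le1$ and $\E e^{\xi^2/4}\le\sqrt2$. It also follows that any $N$ such functions satisfy
\begin{equation}\label{maxineq}
\E\max_{i\le N}F_i(\g)\le\max_{i\le N}\E F_i(\g)+\sqrt{2\log N}.
\end{equation}

\subsection{The information in one label}

For $g\sim N(0,1)$ and $0<t\le1$, define
\begin{equation}\label{cap}
\C(t):=\E\,\mathsf H\Big(r+(1-2r)\Phi\big(g\sqrt{1-t^2}/t\big)\Big)-\mathsf H(r),\qquad \C(0):=0 .
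\end{equation}
To interpret it, take a nonempty $B\subseteq S^*$ with $\|\w^*_B\|=t$ and one sample $(\x,y)$. Put
\begin{equation}\label{dens}
u:=\sum_{j\in S^*\setminus B}w^*_jx_j,\qquad \imath:=\log\frac{\Pr(y\mid\x)}{\Pr(y\mid u)} .
\end{equation}
Then $\C(t)=\E\,\imath$ is the information that the label carries about the features in $B$, given the others.

\begin{lemma}\label{Lem-Cap}
The function $v\mapsto\C(\sqrt v)$ is nondecreasing and concave on $[0,1]$. Moreover, $\gamma t\le\C(t)\le3t$, and
\[
\E\,e^{b(\imath-\C(t))}\le e^{8b^2t}\quad\mbox{for }|b|\le1/2 .
\]
\end{lemma}

\subsection{Cells of the sample arrangement}

Let $\x_1,\dots,\x_m$ be independent standard normal vectors in $\R^d$. The hyperplanes $\x_i^\perp$ cut $\R^d$ into open cones, called cells. Fix a unit vector $\w^0$. For a cell $\sigma$, let $N(\sigma)$ be the number of hyperplanes that separate it from $\w^0$. Let $\Theta(\sigma)$ be the largest angle between $\w^0$ and an extreme ray of its closure.

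\begin{lemma}\label{Lem-Cell}
If $m\ge2d\ge4$ and $0<b\le1$, then
\[
\E\sum_\sigma\exp\big(-bN(\sigma)+bm\Theta(\sigma)/30\big)\le(60/b)^d .
\]
\end{lemma}

The right side does not depend on $m$. This avoids the factor $(m/d)^d$ of the usual count of cells, which would spoil the threshold.

\subsection{Random subspaces pass close to wide sets}

\begin{lemma}\label{Lem-Hit}
For all $c,A>0$ there is $p_0$ with the following property. Let $p\ge p_0$, let $d,l\ge1$, and let $E$ be any subset of the unit ball of $\R^d$ with $\omega(E)\ge c\sqrt l\,p$. If $G$ is an $l\times d$ matrix of independent standard normal entries, then
\[
\Pr\Big(\inf_{\bv\in E}\|G\bv\|>\sqrt l\,e^{-Ap}\Big)\le e^{-Alp}.
\]
\end{lemma}

\begin{Remark}
The set $E$ may be finite, so an exact intersection with $\ker G$ cannot be expected. When $l=1$ and $E$ consists of the vertices of a cube, the infimum is the random number-partitioning problem \cite{KKLO}. The point of the lemma is that nothing is assumed about $E$ except its width.
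\end{Remark}

\section{Sharp Threshold for Feature Selection}\label{Sec-Main}

Define
\begin{equation}\label{mstar}
m_*:=\frac{s\log(n/s)}{\C(\beta\sqrt s)} .
\end{equation}

\begin{theorem}[Sharp threshold]\label{Thm-Main}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $m\ge(1+\varepsilon)m_*$ and $m^3\le\lambda\le n^a$. Then w.h.p., uniformly over $\w^*\in\W(\beta)$, every global minimizer $\widehat\w$ of \eqref{HM} satisfies
\begin{equation}\label{success}
\supp(\widehat\w)=S^*\qquad\mbox{and}\qquad\angle(\widehat\w,\w^*)\le Cs/m ,
\end{equation}
where $C$ depends only on $r$.
\item[(ii)] Let $m\le(1-\varepsilon)m_*$. For every selector there is $\w^*\in\W(\beta)$ such that, w.h.p., the selector misses more than $\varepsilon s/10$ elements of $S^*$.
\end{itemize}
\end{theorem}

\begin{Remark}
By Lemma~\ref{Lem-Cap}, $\sqrt sL/(3\beta)\le m_*\le\sqrt sL/(\gamma\beta)$. For equal weights, $m_*=sL/(\log2-\mathsf H(r))$. In that case SSVM-HM uses each label at the Shannon capacity of the channel that flips it. The angle in \eqref{success} gives excess classification error $O(s/m)$, with no dependence on $n$. Since $a$ is arbitrary, the restriction $\lambda\le n^a$ only asks that $m$ and $\lambda$ be polynomial in $n$.
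\end{Remark}

Theorem~\ref{Thm-Main} follows from a statement about individual weight profiles. Let $t_l$ be the Euclidean norm of the $l$ nonzero entries of $\w^*$ of smallest modulus.

\begin{theorem}[Individual profiles]\label{Thm-Profile}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $m^3\le\lambda\le n^a$ and
\begin{equation}\label{cond}
m\,\C(t_l)\ge\max\big\{(1+\varepsilon)l,\ \varepsilon\sqrt{ls}\big\}\,L\qquad\mbox{for all }l\in[s],
\end{equation}
then w.h.p.\ every global minimizer of \eqref{HM} satisfies \eqref{success}.
\item[(ii)] Suppose that $m\,\C(t_l)\le(1-\varepsilon)lL$ for some $l\in[s]$, and that $\w^*$ is a uniformly random coordinate permutation of a known vector. Then w.h.p.\ any given selector misses more than $\varepsilon l/4$ elements of $S^*$.
\end{itemize}
\end{theorem}

\begin{Remark}
Suppose that a fixed fraction of the weights are comparable to the smallest, in the sense that $t_{\lceil\delta s\rceil}\le\sqrt s\,t_1/\delta$ for a fixed $\delta\in(0,1]$. The first requirement in \eqref{cond} at $l=\lceil\delta s\rceil$ then gives $m\C(t_l)\ge\gamma m\sqrt l\,t_1\ge(\gamma\delta^2/3)\sqrt{ls}\,L$ for all $l$. For each such profile the threshold is therefore $\max_l lL/\C(t_l)$. SSVM-HM matches even a selector that knows the values of the weights.
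\end{Remark}

\section{Comparison with Simpler Models}\label{Sec-Sep}

In both propositions below, $\w^*\in\W(\beta)$ has an entry with $|w^*_j|=\beta$, and $m/s\to\infty$. The first concerns \eqref{HM} without the term $\frac12\|\w\|^2$.

\begin{proposition}[Without the margin term]\label{Prop-Margin}
Let $r=0$ and $m=o(s/\beta)$. Then w.h.p.\ some $\w\in\R^{S^*\setminus\{j\}}$ has zero hard-margin loss.
\end{proposition}

\begin{proposition}[The convex surrogate]\label{Prop-Hinge}
Let $r>0$ and $m=o(\log n/\beta^2)$. For any deterministic sequences $\lambda_1>0$ and $\lambda_2\ge0$, w.h.p.\ no minimizer of
\begin{equation}\label{hinge}
\sum_{i=1}^m\big(1-y_i\ip{\x_i}{\w}\big)_++\lambda_1\|\w\|_1+\lambda_2\|\w\|^2
\end{equation}
has support $S^*$.
\end{proposition}

\begin{Remark}
Compared with $m_*$, the first model loses a factor of order at least $\sqrt s/L$, and the second a factor of order at least $1/(\beta\sqrt s)$. For $s=n^{1/2}$ and $\beta=1/s$, both factors are $\sqrt s$ up to a logarithm.
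\end{Remark}

\section{A Thresholding Method for Reducing the Dimension}\label{Sec-Alg}

Put $\mu:=(1-2r)\sqrt{2/\pi}$ and $\tau:=\beta\sqrt s$. For a unit vector $\w$, a bandwidth $b>0$ and a batch $I\subseteq[m]$, let
\[
\g_I(\w,b):=\frac1{\mu|I|}\sum_{i\in I}e^{-\ip{\x_i}{\w}^2/(2b^2)}\,y_i\big(\x_i-\ip{\x_i}{\w}\w\big).
\]
This is a descent direction on the sphere for a smoothed $0/1$ loss. Let $\mathcal P(\z)$ be an element of $\Proj(\z)$ rescaled to unit length. Shrinking the bandwidth is the localization idea of \cite{BBZ,ZSA}. Following a Euclidean estimate by coordinatewise tests is the strategy used for regression in \cite{NT}.

\begin{algorithm}[H]
\caption{(BHT: Band Hard Thresholding)}\label{Alg}
\begin{algorithmic}
\STATE{\bf Initialization:} Put $\epsilon_k=2^{-k}/16$, and let $k_*\ge0$ be the first index with $\epsilon_{k_*}\le\tau$. With $N_0=15000\,\mu^{-2}s\log n$, take disjoint batches $I_0,\dots,I_{k_*},I$ of sizes $|I_k|=\lceil(k_*-k+1)N_0/\epsilon_k\rceil$ and $|I|=\lceil N_0/\tau\rceil$. Set $\w^0=\mathcal P\big((\mu|I_0|)^{-1}\sum_{i\in I_0}y_i\x_i\big)$.
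\FOR{$k=1,\dots,k_*$}
\STATE{\bf Gradient step:} $\w^k=\mathcal P\big(\w^{k-1}+\g_{I_k}(\w^{k-1},4\epsilon_{k-1})\big)$.
\ENDFOR
\STATE{\bf Identification step:} Write $\w=\w^{k_*}$ and $\epsilon=\epsilon_{k_*}$. Select each $j$ with $|w_j|>\epsilon$. For every other $j$, let $\w^{(j)}$ be $\w-w_j\be_j$ rescaled to unit length, and select $j$ if $|[\g_I(\w^{(j)},4\epsilon)]_j|>\beta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear-time identification]\label{Thm-Alg}
There is an absolute constant $C$ such that, if $\w^*\in\W(\beta)$ and $m\ge C\sqrt s\log n/(\mu^2\beta)$, then BHT returns $S^*$ with probability at least $1-5n^{-2}$. It uses $O(mn)$ operations.
\end{theorem}

\begin{Remark}
This sample size is $O(m_*)$, and it exceeds $2m_*$ when $C$ is large. If also $m^3\le\lambda\le n^a$, Theorem~\ref{Thm-Main} shows that w.h.p.\ BHT reduces \eqref{HM} to an unconstrained problem in $s$ variables with the same global minimizers. For $r=0$ these minimizers have zero loss, by \eqref{compare} below. One convex quadratic program then solves \eqref{HM} globally.
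\end{Remark}

\section{Conclusion}

For Gaussian features and randomly flipped labels, SSVM-HM identifies the relevant features from asymptotically as few samples as any method can. The hard-margin loss excludes supports that miss many features, and the margin term decides among the remaining ones.

The results concern global minimizers, isotropic features and a known sparsity level. They give no guarantee for an arbitrary local minimizer, such as one returned by the method of \cite{ZXQ}. We do not know whether a polynomial-time method attains the constant in \eqref{mstar}.

\appendix

\section{Proofs of Lemmas \ref{Lem-Cap} and \ref{Lem-Cell}}

\noindent{\bf Proof of Lemma \ref{Lem-Cap}.}
Write $y=\zeta\,\sign(g_1+g_2+g_3)$, with independent centered normals of variances $1-v-\delta$, $\delta$ and $v$. In terms of mutual information,
\[
\C(\sqrt{v+\delta})-\C(\sqrt v)=I(g_2;y\mid g_1)=I(g_2;y,g_1)\ge0 .
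\]
Increasing $v$ hides an independent summand of $g_1$, which cannot increase the last expression. The increments are thus nonnegative and nonincreasing. This proves the first claim.

Let $q:=\Phi(\sign\ip{\x}{\w^*}\,u/t)$ be the conditional probability, given $u$, of the unflipped label that occurred. The total variation distance between $\Pr(\cdot\mid\x)$ and $\Pr(\cdot\mid u)$ is $(1-2r)(1-q)$. Pinsker's inequality gives
\[
\C(t)\ge2(1-2r)^2\,\E(1-q)^2=(1-2r)^2\,\E\big[2\Phi(u/t)\Phi(-u/t)\big].
\]
The last expectation is the probability that two standard normals of correlation $1-t^2$ have opposite signs. It equals $\arccos(1-t^2)/\pi\ge t/4$, so $\C(t)\ge\gamma t$.

Since $\Pr(y\mid u)\ge q\,\Pr(y\mid\x)$, we have
\[
\E e^{\imath/2}\le\E q^{-1/2}=\E\big[\Phi(u/t)^{1/2}+\Phi(-u/t)^{1/2}\big]\le1+\E e^{-u^2/(4t^2)}\le1+\sqrt2\,t .
\]
Hence $\C(t)\le2\sqrt2\,t\le3t$. Also $\E e^{-\imath/2}\le(\E e^{-\imath})^{1/2}\le1$, and therefore $\E[\cosh(\imath/2)-1]\le t$. For $|b|\le1/2$,
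\[
e^{b\imath}-1-b\imath\le2(\cosh(b\imath)-1)\le8b^2(\cosh(\imath/2)-1).
\]
Thus $\E e^{b\imath}\le1+b\,\C(t)+8b^2t\le e^{b\,\C(t)+8b^2t}$. \qed

\noindent{\bf Proof of Lemma \ref{Lem-Cell}.}
Almost surely the $\x_i$ are in general position. Every extreme ray is then spanned by one of the two unit vectors orthogonal to some $d-1$ samples, and it borders $2^{d-1}$ cells. Charge each cell to a ray that attains $\Theta(\sigma)$.

Fix the $d-1$ samples and choose one of the two unit vectors at random. It is uniform on the sphere, so its angle $\phi$ with $\w^0$ has density at most $\frac{d-1}2\phi^{d-2}$. Given this vector, the number $N'$ of other hyperplanes that separate it from $\w^0$ is binomial with parameters $m-d+1\ge m/2$ and $\phi/\pi$. Hence the conditional mean of $e^{-bN'}$ is at most $e^{-bm\phi/(4\pi)}\le e^{-bm\phi/15}$. Every bordering cell has $N(\sigma)\ge N'$. The expectation in the lemma is therefore at most
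\[
2^{d-1}\cdot2\binom m{d-1}\cdot\frac{d-1}2\int_0^\infty\phi^{d-2}e^{-bm\phi/30}\,d\phi\le(60/b)^{d-1}.
\]
\qed

\section{Proof of Lemma \ref{Lem-Hit}}

The proof has three ingredients.
\begin{itemize}
\item We write $G$ as a sum of independent matrices of geometrically decreasing size.
\item Each new matrix cancels the current value of $G\bv$ on a subset of $E$ of nearly the same width.
\item The total loss of width is $O(\sqrt l\,p/\sqrt{\log p})$, so the subsets never become empty.
\end{itemize}
Throughout, $p$ is large in terms of $c$ and $A$ only.

\medskip\noindent{\bf Step 1: cancelling a fixed offset.}
Let $F$ be a finite subset of the unit ball with $\omega:=\omega(F)>0$, and let $\z\in\R^l$ satisfy $\|\z\|\le\omega$. For a standard normal $\g$ independent of $G$, we claim that
\begin{equation}\label{steer}
\E\max_{\bv\in F}\big[\ip{\g}{\bv}-\|\z+G\bv\|\big]\ge\omega-\|\z\|^2/\omega-\sqrt l .
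\end{equation}
Put $\ba:=-\z/\omega$, $\rho:=(1-\|\ba\|^2)^{1/2}$ and $\g':=\rho\g+G^\top\ba$. Then $\g'$ is standard normal. Let $\bv$ maximize $\ip{\g'}{\cdot}$ over $F$. Since $\E[\g\mid\g']=\rho\g'$, we have $\E\ip{\g}{\bv}=\rho\omega\ge\omega-\|\z\|^2/\omega$.

The matrix $G':=G-\ba\g'^\top$ is independent of $\g'$, and its columns are independent with covariance $I-\ba\ba^\top$. Moreover, $\z+G\bv=(\ip{\g'}{\bv}-\omega)\ba+G'\bv$. The variance of $\ip{\g'}{\bv}$ is at most one, so $\E\|\z+G\bv\|^2\le\|\ba\|^2+(l-\|\ba\|^2)=l$. This proves \eqref{steer}.

\medskip\noindent{\bf Step 2: the iteration.}
Set
\[
\bar\omega:=c\sqrt l\,p/2,\qquad\kappa:=p^{-1/8},\qquad\bar k:=1+\lceil16Ap/\log p\rceil .
\]
Write $G=\sum_{k=1}^{\bar k}\eta_kG_k$, where the $G_k$ are independent copies of $G$, $\eta_k=\eta_1\kappa^{k-1}$ and $\sum\eta_k^2=1$. Define $Z_0:=0$ and $Z_k:=Z_{k-1}/\kappa+G_k$, so that $G=\eta_{\bar k}Z_{\bar k}$.

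Choose a finite $E_0\subseteq E$ with $\omega(E_0)\ge3\bar\omega/2$, and put $\z_0:=0$. We construct nonempty sets $E_k\subseteq E_{k-1}$ and points $\z_k$, depending on $G_1,\dots,G_k$, such that
\begin{equation}\label{inv}
\|Z_k\bv-\z_k\|\le\kappa\sqrt l\qquad\mbox{for all }\bv\in E_k .
\end{equation}
Write $\omega_k:=\omega(E_k)$. Stage $k$ is carried out if $\omega_{k-1}\ge\bar\omega\ge\|\z_{k-1}\|/\kappa$; otherwise the construction stops. Let
\[
\Psi_k:=\E_{\g}\max_{\bv\in E_{k-1}}\big[\ip{\g}{\bv}-\|Z_k\bv\|\big],\qquad
\xi_k:=\E[\Psi_k\mid G_1,\dots,G_{k-1}]-\Psi_k .
\]
By \eqref{inv} at $k-1$ and \eqref{steer} with $\z=\z_{k-1}/\kappa$,
\begin{equation}\label{lowPsi}
\Psi_k\ge\omega_{k-1}-\frac{\|\z_{k-1}\|^2}{\kappa^2\bar\omega}-2\sqrt l-|\xi_k| .
\end{equation}

Cover the ball of radius $\bar\omega$ about the origin in $\R^l$ by at most $(1+cp^{9/8})^l\le p^{2l}-1$ balls of radius $\kappa\sqrt l$. For each center $\z'$, let $E(\z')$ consist of the $\bv\in E_{k-1}$ for which $Z_k\bv$ lies in that ball. The remaining $\bv$ have $\|Z_k\bv\|>\bar\omega$ and form one more class. Applying \eqref{maxineq} to the nonempty classes gives
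\begin{equation}\label{upPsi}
\Psi_k\le\max\Big\{\omega_{k-1}-\bar\omega,\ \max_{\z'}\big[\omega(E(\z'))-\|\z'\|\big]+\sqrt l\Big\}+2\sqrt{l\log p}.
\end{equation}
Put
\[
b_k:=5\sqrt{l\log p}+|\xi_k|,\qquad\Delta_k:=\frac{\|\z_{k-1}\|^2}{\kappa^2\bar\omega}+b_k .
\]
If $\Delta_k\ge\bar\omega$, we stop. Otherwise \eqref{lowPsi} and \eqref{upPsi} give a center $\z_k$ such that $E_k:=E(\z_k)$ satisfies $\omega_k-\|\z_k\|\ge\omega_{k-1}-\Delta_k$. Since $\omega_k\le\omega_{k-1}$, we obtain
\begin{equation}\label{rec}
\|\z_k\|\le\Delta_k,\qquad\omega_k\ge\omega_{k-1}-\Delta_k .
\end{equation}
For stages that are not carried out, set $\xi_k:=0$.

\medskip\noindent{\bf Step 3: the total loss.}
As a function of $G_k$, $\Psi_k$ is $1$-Lipschitz in the Frobenius norm. Conditioning successively gives $\E\exp(\sum_k\xi_k^2/4)\le2^{\bar k/2}$. Thus, with probability at least $1-e^{-Alp}$,
\[
\sum_k\xi_k^2\le4Alp+2\bar k\le5Alp .
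\]
On this event each $b_k$ is $O(\sqrt{lp})$, and so is at most $\kappa^2\bar\omega/4=c\sqrt l\,p^{3/4}/8$. Starting from $\Delta_0:=0$, induction and \eqref{rec} give $\Delta_k\le\Delta_{k-1}/2+b_k\le\kappa^2\bar\omega/2$. Consequently
\[
\sum_k\Delta_k\le2\sum_kb_k\le10\bar k\sqrt{l\log p}+2\sqrt{5Alp\,\bar k}=O\Big(\frac{\sqrt l\,p}{\sqrt{\log p}}\Big)\le\frac{\bar\omega}2 .
\]
Neither stopping condition can therefore occur. Every $\bv\in E_{\bar k}$ satisfies
\[
\|G\bv\|\le\kappa^{\bar k-1}(\bar\omega+\sqrt l)\le e^{-2Ap}(cp/2+1)\sqrt l\le\sqrt l\,e^{-Ap}.
\]
\qed

\section{Proofs of Theorems \ref{Thm-Main} and \ref{Thm-Profile}}

We prove Theorem~\ref{Thm-Profile}(i) in the following order.
\begin{itemize}
\item A coding argument shows that a global minimizer misses $O(s/L^2)$ features and lies within angle $O(s/m)$ of $\w^*$.
\item Rotational invariance and Lemma~\ref{Lem-Hit} show that no remaining support beats $S^*$ by more than a tiny amount.
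\item The margin term rules out such near ties. This is an isolation argument in the spirit of \cite{BV}.
\end{itemize}

\noindent{\bf Proof of Theorem \ref{Thm-Profile}(i).}
Positive constants $c,c',c_1,c_2$ depend only on $r,a,\varepsilon$, and $n$ is large. By \eqref{cond}, Lemma~\ref{Lem-Cap} and $\C(1)\le1$,
\begin{equation}\label{basic}
m\ge sL,\qquad mt_l\ge\varepsilon\sqrt{ls}\,L/3\quad(l\in[s]),\qquad t_1\ge1/m\ge n^{-a}.
\end{equation}
Let $K^*:=K(\w^*)$ be the number of flips, and put $\bar\alpha:=\lambda(K^*+1/2)$. W.h.p.\ we have $K^*<m$, $\max_i\|\x_i\|\le n$ and $\min_i|\ip{\x_i}{\w^*}|\ge m^{-3/2}$. In that case
\begin{equation}\label{compare}
f(m^{3/2}\w^*)\le m^3/2+\lambda K^*\le\bar\alpha .
\end{equation}
Every $\w$ with $f(\w)\le\bar\alpha$, and in particular every global minimizer, then violates at most $K^*$ margin constraints. It is therefore nonzero and has $K(\w)\le K^*$.

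On each space $\R^T$ the function $K$ is constant on cells, and $K(\sigma)\le K(\w)$ whenever $\w$ lies in the closure of the cell $\sigma$. Let $N^*(\sigma)$ count the samples on which $\sigma$ and $\w^*$ give different signs. The inequality $K(\sigma)\le K^*$ requires at least half of these labels to be flipped. By Hoeffding's inequality,
\begin{equation}\label{flip}
\Pr\big(K(\sigma)\le K^*\mid\x_1,\dots,\x_m\big)\le e^{-2\gamma N^*(\sigma)} .
\end{equation}
If $\w\in\bS$ misses exactly the set $B\subseteq S^*$, then $\w\in\R^T$ for some
\begin{equation}\label{T}
T=(S^*\setminus B)\cup D,\qquad D\cap S^*=\emptyset,\qquad|D|=|B|=:l .
\end{equation}

\medskip\noindent{\bf Step 1: few features are missed.}
Fix a nonempty $B$, and put $t:=\|\w^*_B\|\ge t_l$ and $\eta:=\varepsilon/(2+2\varepsilon)$. Let $\imath_i$ be the quantity \eqref{dens} for sample $i$. Let $\w^0$ be the unit vector along $\w^*_{S^*\setminus B}$. Consider the event $\mathcal G_B$ that
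\[
\sum_i\imath_i\ge(1-\eta/2)\,m\,\C(t)
\]
and that $\w^0$ and $\w^*$ give different signs on at most $mt$ samples. If $B=S^*$, then $t=1$ and the second requirement is vacuous; we take any fixed unit vector of $\R^T$ as $\w^0$. Otherwise the signs differ on each sample with probability $\arcsin(t)/\pi\le t/2$. Lemma~\ref{Lem-Cap} and the Chernoff bound give $\Pr(\mathcal G_B^c)\le2e^{-c_1mt}$.

Now fix $T$ as in \eqref{T}. Define $N(\sigma)$ for the cells of $\R^T$ relative to $\w^0$, and put $M:=2+3/\gamma$. We bound the probability that $\mathcal G_B$ holds and some cell has $K(\sigma)\le K^*$.

\emph{Cells with $N(\sigma)>Mmt$.} The second requirement of $\mathcal G_B$ depends only on the $\x_i$ and gives $N^*(\sigma)\ge N(\sigma)-mt$. Hence $e^{-2\gamma N^*(\sigma)}\le e^{-\gamma N(\sigma)}e^{-3mt}$. By \eqref{flip} and Lemma~\ref{Lem-Cell}, these cells contribute at most $(60/\gamma)^se^{-m\C(t)}$.

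\emph{Cells with $N(\sigma)\le Mmt$.} By Lemma~\ref{Lem-Cell} with $b:=\eta\gamma/(2M)$, their expected number is at most $(60/b)^se^{\eta m\C(t)/2}$. Condition on the features in $T$, which determine these cells. The label vector then has law $Q(\y)=\prod_i\Pr(y_i\mid u_i)$. Each cell defines another probability distribution on label vectors,
\[
P_\sigma(\y):=r^{K(\sigma)}(1-r)^{m-K(\sigma)},\qquad 0^0:=1 .
\]
If $\mathcal G_B$ holds and $K(\sigma)\le K^*$, then
\[
P_\sigma(\y)\ge r^{K^*}(1-r)^{m-K^*}=Q(\y)\,e^{\sum_i\imath_i}\ge Q(\y)\,e^{(1-\eta/2)m\C(t)} .
\]
The label vectors that satisfy the inequality between the two ends have $Q$-probability at most $e^{-(1-\eta/2)m\C(t)}$. These cells therefore contribute at most $(60/b)^se^{-(1-\eta)m\C(t)}$.

Summing over $D$, the probability that some $\w\in\bS$ with $K(\w)\le K^*$ misses exactly $B$ is at most
\begin{equation}\label{perB}
2e^{-c_1mt}+2\binom nl e^{c_2s-(1-\eta)m\C(t)} .
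\end{equation}
We have $\log\binom sl\le2\sqrt{ls}$ and $\log\binom nl\le lL+2\sqrt{ls}$. Since $(1-2\eta)(1+\varepsilon)=1$, condition \eqref{cond} gives
\[
(1-\eta)\,m\,\C(t)\ge lL+\eta\varepsilon\sqrt{ls}\,L .
\]
Put $l_0:=\lfloor(2c_2/(\eta\varepsilon))^2s/L^2\rfloor$. For $l>l_0$ we have $c_2s\le\eta\varepsilon\sqrt{ls}\,L/2$. With \eqref{basic}, the sum of \eqref{perB} over all $B$ with $|B|>l_0$ is thus at most $4se^{-c\sqrt sL}\to0$. So w.h.p.\ every global minimizer misses at most $l_0$ features.

\medskip\noindent{\bf Step 2: the angle is small.}
Fix $D$ of size $l_0$ disjoint from $S^*$. Apply Lemma~\ref{Lem-Cell} in $\R^{S^*\cup D}$ with $\w^0=\w^*$ and $b=\gamma$. By \eqref{flip}, the probability that some cell has $K(\sigma)\le K^*$ and $\Theta(\sigma)>\phi$ is at most $(60/\gamma)^{2s}e^{-\gamma m\phi/30}$. There are at most $\binom n{l_0}\le e^s$ sets $D$. For $\phi=Cs/m$ with a suitable $C=C(r)$, the total probability is at most $e^{-s}$.

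By \eqref{basic}, $\phi\to0$. The vectors within angle $\phi$ of $\w^*$ form a convex cone, which contains a cell whenever it contains its extreme rays. For $\ip{\w}{\w^*}>0$, define
\[
\bv(\w):=\frac{\w}{\ip{\w}{\w^*}}-\w^*\ \perp\ \w^*,
\]
and put $\theta:=\tan\phi=O(s/m)$. We have shown that w.h.p.\ the event
\[
\mathcal A_D:=\big\{\mbox{every }\w\in\R^{S^*\cup D}\mbox{ with }f(\w)\le\bar\alpha\mbox{ has }\ip{\w}{\w^*}>0\mbox{ and }\|\bv(\w)\|\le\theta\big\}
\]
holds for all $|D|\le l_0$ at once. With Step 1, this proves the angle bound in \eqref{success}.

\medskip\noindent{\bf Step 3: the true support is nearly optimal.}
Let $f_*:=\min\{f(\w):\w\in\R^{S^*}\}$. We show that w.h.p.
\begin{equation}\label{near}
f_*\le\min_{\w\in\bS}f(\w)+n^{-5a-6}.
\end{equation}
Fix $B,D,T$ as in \eqref{T} with $1\le l\le l_0$, and put $t:=\|\w^*_B\|$. Let $V$ be the orthogonal complement of $\w^*$ in $\R^{S^*\cup D}$, of dimension $d=s+l-1$. On $\mathcal A_D$, define for $\alpha\le\bar\alpha$ the nested sets
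\[
E(\alpha):=\{\bv(\w):\w\in\R^{S^*\cup D},\ f(\w)\le\alpha\}\subseteq V .
\]
They are compact because $f$ is lower semicontinuous and coercive, and they lie in the ball of radius $\theta$. Set
\[
\omega_*:=t\sqrt d/4,\qquad\alpha_0:=\inf\{\alpha\le\bar\alpha:\omega(E(\alpha))\ge\omega_*\},\qquad
E^-:=\bigcup_{\alpha\le\bar\alpha,\ \alpha<\alpha_0}E(\alpha),
\]
with $\inf\emptyset=\infty$. Monotone convergence gives $\omega(E^-)\le\omega_*$. If $\alpha_0<\infty$, then compactness also gives $\omega(E(\alpha_0))\ge\omega_*$. By \eqref{basic},
\begin{equation}\label{wide}
\omega_*/\theta\ge c\sqrt l\,\log n .
\end{equation}

Apply one independent, uniformly random orthogonal map of $V$ to the $V$-components of all the $\x_i$. This leaves the labels, the law of the data, the event $\mathcal A_D$ and the number $\alpha_0$ unchanged. It moves every $E(\alpha)$ by the same map. We may therefore compute probabilities with these sets held fixed, treating any deterministic direction or subspace of $V$ as uniformly random. We do this twice.

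\emph{(a) The wrong support avoids $E^-$.} Let $\bu$ be the unit vector along the projection of $-\w^*_B$ onto $V$. If $\w\in\R^T$ and $f(\w)\le\bar\alpha$, then $\bv(\w)_B=-\w^*_B$, and so $\ip{\bv(\w)}{\bu}\ge t$. Write a uniform $\bu$ as $\g/\|\g\|$. The norm $\|\g\|$ is independent of $\bu$, and it exceeds $\sqrt d/2$ with probability at least $1/2$. Gaussian concentration and \eqref{wide} give
\[
\Pr\Big(\sup_{\bv\in E^-}\ip{\bv}{\bu}\ge t\Big)\le2\,\Pr\Big(\sup_{\bv\in E^-}\ip{\bv}{\g}\ge2\omega_*\Big)\le2e^{-c^2l(\log n)^2/2}.
\]
Outside this event, every $\w\in\R^T$ with $f(\w)\le\bar\alpha$ has $f(\w)\ge\alpha_0$.

\emph{(b) The true support nearly meets $E(\alpha_0)$.} Suppose that $\alpha_0<\infty$. The map $\bv\mapsto\bv_D$ is the orthogonal projection $\Pi$ onto an $l$-dimensional subspace of $V$. Realize the random subspace as the row space of an $l\times d$ Gaussian matrix $G$. Its least singular value is independent of the row space. As $l/d\to0$ and $d\to\infty$, this value is at least $1$ with probability at least $1/2$, in which case $\|\Pi\bv\|\le\|G\bv\|$ for all $\bv$. Apply Lemma~\ref{Lem-Hit} to $E(\alpha_0)/\theta$ with $p=\log n$ and $A=8a+9$. With probability at least $1-2n^{-Al}$, some $\bv\in E(\alpha_0)$ satisfies $\|\bv_D\|\le\theta\sqrt l\,n^{-A}$.

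There are at most $n^{2l}$ pairs $(B,D)$ for each $l$, so w.h.p.\ (a) and (b) hold for all of them. If a global minimizer $\widehat\w$ misses no feature, then \eqref{near} is immediate. Otherwise $\widehat\w$ lies in one of the spaces $\R^T$ just considered. By (a), $\alpha_0\le f(\widehat\w)$. By (b), there is $\w'\in\R^{S^*\cup D}$ with
\[
f(\w')\le f(\widehat\w),\qquad\|\w'_D\|\le\|\w'\|\,\theta\sqrt l\,n^{-A}.
\]
Since $\|\w'\|^2\le2\lambda m\le n^{2a}$ and $\|\x_i\|\le n$, deleting the coordinates in $D$ changes each margin by at most $\delta:=n^{a+2-A}$. The vector $\w'_{S^*}/(1-\delta)$ therefore satisfies every margin constraint that $\w'$ satisfies. Its objective value is at most $f(\w')+2\delta n^{2a}$, which proves \eqref{near}.

\medskip\noindent{\bf Step 4: there are no near ties.}
We first show that w.h.p.\ some minimizer $\w$ of $f$ on $\R^{S^*}$ satisfies
\begin{equation}\label{nonzero}
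|w_j|\ge\nu:=n^{-a-2}\qquad\mbox{for all }j\in S^* .
\end{equation}
Choose a minimizer, and apply the random map of Step 3, with $D=\emptyset$, to both it and the data. The resulting $\bv=\bv(\w)$ is uniform on a sphere of radius at most $\theta$ in a space of dimension $s-1$. Thus, by \eqref{basic},
\[
\Pr(|v_j|>t_1/2)\le2e^{-(s-1)t_1^2/(8\theta^2)}\le2e^{-c'(\log n)^2}.
\]
So w.h.p.\ $|w_j|\ge\ip{\w}{\w^*}\,t_1/2\ge\|\w\|\,t_1/3$ for all $j\in S^*$. At least one margin constraint holds, so $\|\w\|\ge1/n$. This gives \eqref{nonzero}.

Fix $j\in S^*$. Put $f_j:=\min\{f(\w):\w\in\bS,\ w_j=0\}$, and let $R$ be the norm of the $j$th feature column $(x_{1j},\dots,x_{mj})$. Let $\mathcal B_j$ be the event that
\[
f_j\le f_*\le f_j+n^{-5a-6},\qquad R\le n^{2a},
\]
and that some minimizer on $\R^{S^*}$ has $|w_j|\ge\nu$. On the events obtained so far, a global minimizer with $\widehat w_j=0$ forces $\mathcal B_j$.

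Condition on the flips, the other columns and the direction of column $j$. Then $R$ has a $\chi_m$ law, whose density is at most $1$. Each $\ip{\x_i}{\w^*}$ is affine in $R$. Apart from finitely many points, $(0,\infty)$ therefore splits into at most $m+1$ intervals on which the labels are constant. On each interval $f_j$ is constant too.

Suppose that $\mathcal B_j$ holds at two values $R<R'$ in the same interval. Take the minimizer for $R$ and multiply its $j$th entry by $R/R'$. For the data with $R'$, this vector has the same margins. Hence
\[
f_j\le f_*(R')\le f_*(R)-\frac{\nu^2}2\Big(1-\frac{R^2}{R'^2}\Big)\le f_j+n^{-5a-6}-\frac{\nu^2}2\Big(1-\frac R{R'}\Big).
\]
It follows that $R'-R\le2n^{-a-2}$. Thus $\sum_{j\in S^*}\Pr(\mathcal B_j)\le2s(m+1)n^{-a-2}\to0$. So w.h.p.\ the support of every global minimizer contains $S^*$, and therefore equals it. None of the probability bounds depends on $\w^*$ except through \eqref{cond}. \qed

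\noindent{\bf Proof of Theorem \ref{Thm-Profile}(ii).}
Let $B$ be the positions of the $l$ smallest nonzero weights, with ties broken before permuting. Reveal the other $s-l$ weights and their positions to the selector. Let $\mathbb Q$ be the law in which each $y_i$ is drawn from $\Pr(\cdot\mid u_i)$ instead of $\Pr(\cdot\mid\x_i)$. Then $d\Pr/d\mathbb Q=\exp(\sum_i\imath_i)$. Under $\mathbb Q$, given the revealed information, $B$ is independent of the data and uniform among the remaining positions.

Let $\mathcal E$ be the event that the selector misses at most $\varepsilon l/4$ elements of $B$. Under $\mathbb Q$, any $k$ specified weights among the $l$ all fall in the selected set with probability at most $(2s/n)^k$. Hence $\mathbb Q(\mathcal E)\le4^le^{-(1-\varepsilon/4)lL}$, and
\[
\Pr(\mathcal E)\le\Pr\Big(\sum_i\imath_i>(1-\varepsilon/2)lL\Big)+4^le^{-\varepsilon lL/4}.
\]
We have $m\C(t_l)\le(1-\varepsilon)lL$ and $mt_l\le lL/\gamma$. Lemma~\ref{Lem-Cap} with $b=\varepsilon\gamma/32$ bounds the first term by $e^{-\varepsilon^2\gamma lL/128}$. Both terms tend to zero. \qed

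\noindent{\bf Proof of Theorem \ref{Thm-Main}.}
(i) With $\tau=\beta\sqrt s$, every $\w^*\in\W(\beta)$ has $t_l\ge\tau\sqrt{l/s}$. Concavity gives $m\C(t_l)\ge(l/s)\,m\C(\tau)\ge(1+\varepsilon)lL$. The linear bounds on $\C$ give $m\C(t_l)\ge\gamma m\tau\sqrt{l/s}\ge(\gamma/3)\sqrt{ls}\,L$. Thus \eqref{cond} holds with $\min\{\varepsilon,\gamma/3\}$ in place of $\varepsilon$.

(ii) Take $s-1$ weights equal to $\beta$ and one equal to $(1-(s-1)\beta^2)^{1/2}$. For $l=s-1$ and large $s$, we have $m\C(t_l)\le(1-\varepsilon)sL\le(1-\varepsilon/2)lL$. Apply Theorem~\ref{Thm-Profile}(ii), and choose the permutation that is worst for the selector. \qed

\section{Proofs of Propositions \ref{Prop-Margin} and \ref{Prop-Hinge}}

\noindent{\bf Proof of Proposition \ref{Prop-Margin}.}
Let $V$ be the orthogonal complement of $\w^*$ in $\R^{S^*}$, of dimension $d=s-1$. Let $\sigma$ be the cell of $\R^{S^*}$ that contains $\w^*$. The set $E:=\{\bv\in V:\w^*+\bv\in\sigma\}$ is convex and contains $0$. By Lemma~\ref{Lem-Cell} with $b=1$, w.h.p.\ $\sigma$ lies within angle $O(s/m)$ of $\w^*$, so $E$ has radius $\theta=O(s/m)$.

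There are at most $2(em/d)^d$ cells. By rotational invariance, the spherical measure of $\sigma$ has the same law as that of the cell containing a uniform random point. With probability at least $1-e^{-d}$, it therefore occupies a fraction at least $\frac12(d/(e^2m))^d$ of the sphere. The area of the sphere is at least twice the volume of the unit $d$-ball, and central projection onto the tangent plane does not decrease area. So $E$ has at least the volume of a ball of radius $d/(e^2m)$.

Urysohn's inequality \cite{Sch} says that balls have the least mean width among convex bodies of given volume. Hence $\sup_{\bv\in E}\ip{\bv}{\bu}$ has mean at least $d/(e^2m)$ over uniform unit vectors $\bu\in V$. It is $\theta$-Lipschitz in $\bu$, so its variance is $O(\theta^2/d)$. The law of $E$ is rotation invariant. For any fixed $\bu$, the supremum is therefore at least $d/(2e^2m)$ w.h.p.

Take $\bu$ along the projection of $-w^*_j\be_j$ onto $V$. Then $-\sign(w^*_j)v_j=\sqrt{1-\beta^2}\,\ip{\bv}{\bu}$ for $\bv\in V$, and this exceeds $\beta=o(s/m)$ for some $\bv\in E$. By convexity, some $\bv\in E$ has $v_j=-w^*_j$. A large multiple of $\w^*+\bv$ has zero loss. \qed

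\noindent{\bf Proof of Proposition \ref{Prop-Hinge}.}
Write $(x)_+=\max_{0\le z\le1}zx$, and call the resulting variables $\z\in[0,1]^m$ dual. We distinguish two ranges of $\lambda_1$.

\emph{Case I: $\lambda_1<(rm\log n/2)^{1/2}$.} Let $\z$ be a dual solution of \eqref{hinge} restricted to $\R^{S^*}$, chosen as a function of the labels and the features in $S^*$. Suppose that a minimizer $\w$ of the full problem has support $S^*$. Almost surely, the samples with margin exactly one are linearly independent in $\R^{S^*}$. The optimality conditions at $\w$ then determine the restricted dual solution uniquely. So $\z$ is also the dual solution of the full problem, and
\begin{equation}\label{off}
\Big|\sum_iz_iy_ix_{ik}\Big|\le\lambda_1\qquad\mbox{for all }k\notin S^* .
\end{equation}
The space $\R^{S^*}$ has $e^{o(m)}$ cells. Given the $\x_i$, each cell misclassifies each sample independently with probability at least $r$. Hence w.h.p.\ $K\ge rm/2$ throughout $\R^{S^*}$, which gives $\|\z\|^2\ge K(\w)\ge rm/2$. Conditionally on the labels and the features in $S^*$, the $n-s$ sums in \eqref{off} are independent $N(0,\|\z\|^2)$ variables. For $\z\ne0$, their largest modulus exceeds $\|\z\|\sqrt{\log n}$ w.h.p. This contradicts \eqref{off}.

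\emph{Case II: $\lambda_1\ge(rm\log n/2)^{1/2}$.} Let $T:=S^*\setminus\{j\}$. Let $\z$ be a dual solution of the problem restricted to $\R^T$, chosen as a function of the labels and the features in $T$. Put $\xi:=\sum_iz_iy_ix_{ij}$. By duality, the objective at any $\w\in\R^{S^*}$ exceeds the minimum on $\R^T$ by at least $(\lambda_1-|\xi|)|w_j|$. It suffices to show that $|\xi|<\lambda_1$ w.h.p.

For one sample, let $u$ be as in \eqref{dens} with $B=\{j\}$, and put $\tilde y:=\zeta\,\sign(u)$. Then $x_j$ is independent of $(\x_T,\tilde y)$, and $y\ne\tilde y$ requires $|u|\le\beta|x_j|$. For every function $\varphi$ with $|\varphi|\le1$,
\[
\E[x_j\varphi(\x_T,y)]\le2\,\E\big[|x_j|\,{\bf1}\{|u|\le\beta|x_j|\}\big]\le3\beta .
\]
Thus $\E\big|\E[x_j\mid\x_T,y]\big|\le3\beta$. The $x_{ij}$ are conditionally independent given the labels and the features in $T$. Splitting $\xi$ into its conditional mean and the remainder gives $\E|\xi|\le3m\beta+\sqrt m=o(\lambda_1)$. \qed

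\section{Proof of Theorem \ref{Thm-Alg}}

\noindent{\bf Step 1: one batch.}
Fix a unit vector $\w$ and write $\w^*=\rho\w+\bv$ with $\bv\perp\w$. Suppose that $\bv\ne0$, and put $u:=\ip{\x}{\w}$ and $z:=\ip{\x}{\bv}/\|\bv\|$. Then
\[
\E[yz\mid u]=\mu\exp\big(-\rho^2u^2/(2\|\bv\|^2)\big).
\]
Directions orthogonal to $\w$ and $\bv$ contribute nothing to the mean of $\g_I$. Integrating over $u$ gives
\begin{equation}\label{mean}
\E\,\g_I(\w,b)=\chi\bv,\qquad\chi:=(1+\|\bv\|^2/b^2)^{-1/2},
\end{equation}
which also holds when $\bv=0$.

A coordinate $Z$ of $e^{-u^2/(2b^2)}y(\x-u\w)$ satisfies $\E|Z|^k\le b\,k!/2$ for all $k\ge2$. This is because $u$ is independent of $\x-u\w$ and $\E e^{-u^2/(2b^2)}\le b$. Bernstein's inequality \cite[Cor.~2.11]{BLM} gives, for each $j$,
\begin{equation}\label{bern}
\Pr\big(|[\g_I(\w,b)-\chi\bv]_j|\ge\delta\big)\le2\exp\Big(-\frac{|I|\mu^2\delta^2}{2(b+\delta)}\Big).
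\end{equation}
The average that defines $\w^0$ has mean $\w^*$ and obeys the same tail bound with $b=1$.

\medskip\noindent{\bf Step 2: contraction.}
Suppose that $\z=\w^*+{\bf d}+{\bf n}$, and let $U$ be the union of $S^*$ and the support selected by the projection. The projection lies within $2\|(\z-\w^*)_U\|$ of $\w^*$, and rescaling at most doubles this distance. Hence
\[
\|\mathcal P(\z)-\w^*\|\le4\big(\|{\bf d}\|+\sqrt{2s}\,\|{\bf n}\|_\infty\big).
\]
Assume that $\|\w^{k-1}-\w^*\|\le\epsilon_{k-1}$. By \eqref{mean}, the bias at stage $k$ is
\[
{\bf d}=(1-\chi)(\w^{k-1}-\w^*)+\chi(1-\rho)\w^{k-1}.
\]
Here $1-\chi\le1/32$ and $1-\rho\le\epsilon_{k-1}^2/2\le\epsilon_{k-1}/32$, so $\|{\bf d}\|\le\epsilon_k/8$. At stage $0$ there is no bias.

Apply \eqref{bern} with $\delta=\epsilon_k/(12\sqrt s)$ and $b+\delta\le17\epsilon_k$. Except with probability $2n^{1-3(k_*-k+1)}$, the noise satisfies $\sqrt{2s}\,\|{\bf n}\|_\infty\le\epsilon_k/8$, and then $\|\w^k-\w^*\|\le\epsilon_k$. These failure probabilities sum to at most $4n^{-2}$.

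\medskip\noindent{\bf Step 3: identification.}
Now $\|\w-\w^*\|\le\epsilon$, so $|w_j|>\epsilon$ implies $j\in S^*$. For any other $j$, the distance from $\w^*$ to the line through $\w^{(j)}$ is at most $2\epsilon$. Since $w^{(j)}_j=0$, \eqref{mean} shows that the test statistic has mean $\chi w^*_j$ with $\chi\ge2/\sqrt5>5/6$. The test is therefore correct whenever its noise is less than $\beta/3$. By \eqref{bern} with $b+\delta\le5\tau$, this holds for all $j$ except with probability at most $n^{-2}$.

Finally, $\epsilon_{k_*}\ge\tau/16$, so the batches contain $O(N_0/\tau)=O(\sqrt s\log n/(\mu^2\beta))$ samples in total. Each sample is processed once in $O(n)$ operations, because every $\ip{\x_i}{\w^{(j)}}$ is obtained from $\ip{\x_i}{\w}$ in constant time. \qed

\end{document}
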